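# Rank Selection Thresholds for Federated Gaussian Autoregressions under Privacy and Communication Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $K$ clients each observe $n\ge d$ steps of a $d$-dimensional Gaussian VAR(1) process with identity innovation covariance. Their transition matrices share a component of bounded condition number and rank at most a fixed $r$. We determine how strong this component must be for its rank to be selected by an interactive protocol under differential privacy or a bit budget. The threshold is sharp up to factors $d^{o(1)}$ when all parameters are polynomially bounded, $\delta$ is polynomially small, and $K$ and the budget exceed every power of $\log d$. For homogeneous clients and a wide range of budgets, it equals $\sqrt{d/n}\,K^{-1/(4r)}$, so the rank enters the exponent of the gain from federation. If the client deviations have operator norm at most $\zeta$ and rank at most $s$, this expression becomes
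$$\inf_{j\ge1}\max\Big\{\zeta s^{1/(2j)},\ \sqrt{d/n}\,K^{-1/(4(j+r-1))}\Big\},$$
a staircase with infinitely many steps. One round of polylogarithmic length attains this level. More communication or weaker privacy does not help until the clients can afford a joint power iteration.

## 1 Introduction

Federated learning is most useful when no client has enough data on its own. In a low-rank model, however, the clients must choose a rank before fitting the shared component. If this choice requires each client to see every factor in its own data, then the weak factors that federation could recover are discarded at the outset.

Chen and Zhu (2026) develop private federated estimation for vector autoregressive (VAR) models with transition matrices $\mathbf A_k=\mathbf A_0+\boldsymbol\Delta_k$. The shared matrix $\mathbf A_0$ has low rank. The deviations are weakly sparse and satisfy the identifiability condition $\|\boldsymbol\Delta_k\|_{\rm op}\le\zeta$. The statistical error of their estimator improves with the pooled sample size $T=Kn$. Their rank selector takes the mode of local votes, and their Theorem 3 requires the weakest factor to dominate $\sqrt{d/n}+\zeta$, whatever the number of clients. We ask how far this requirement can be lowered, by better votes or by any private protocol.

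The closest work concerns signal detection. Szabó, Vuursteen and van Zanten (2023) and Cai, Chakraborty and Vuursteen (2024) obtain optimal distributed tests of a simple null under communication and privacy constraints. Their protocols have one round and their alternatives have no rank structure. Combining local tests gains a factor $K^{-1/4}$ there, which is the case $r=j=1$ of our formula. Interactive lower bounds for estimation appear in Braverman et al. (2016), Dudeja and Hsu (2024), and Auddy, Peng and Paul (2026). Zhang, Wainwright and Jordan (2015) study the communication needed to count the large eigenvalues of a worst-case sum of matrices. To our knowledge, the statistical threshold for federated rank selection has not been determined.

We make three contributions, in the model of Section 2.1.

1. We prove a lower bound for fully interactive protocols. Already with $\boldsymbol\Delta_k=\mathbf 0$, votes can improve the local threshold by at most a factor of order $K^{1/(4r)}$ when $K\lesssim d$. Pooling the data would improve it by $K^{1/2}$.
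2. We show that $\zeta$ matters even when it is polynomially smaller than the signal. The deviations mask the low spectral moments one at a time, and each lost moment changes the exponent of $K$. This part of the lower bound uses dense deviations of rank at most $s$.
3. We give two private protocols that together match the lower bound, in the regime described in the abstract.

Several ingredients come from earlier work. That a spike below the spectral threshold leaves a weak trace in the spectrum was shown by Onatski, Moreira and Hallin (2013). Moment matching is standard for mixtures and group-invariant models (Heinrich and Kahn, 2018; Wu and Yang, 2020; Bandeira, Niles-Weed and Rigollet, 2020). Transport inequalities are used for data processing by Raginsky (2016) and Braverman et al. (2016). Our protocols adapt the cycle statistics of Kong and Valiant (2017), the private Lipschitz extensions of Canonne et al. (2020), and the noisy power method of Hardt and Price (2014). The main new steps are Lemma 2, which replaces the shared factors by independent copies, and the construction that hides a change of rank in the deviations.

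Section 2 describes the model and the protocols, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms. For a vector $\boldsymbol a$, let $p_i(\boldsymbol a)=\sum_l a_l^i$. For a matrix $\boldsymbol\Gamma$, let $\mu_i(\boldsymbol\Gamma)=\operatorname{tr}\{(\boldsymbol\Gamma^\top\boldsymbol\Gamma)^i\}$. The Hellinger distance is $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$, and $I(\cdot\,;\cdot)$ is mutual information. Constants $c,C$ depend only on the fixed quantities $r,j,\kappa$ introduced below.

## 2 Methodology

### 2.1 Model Setting

Client $k\in[K]$ observes $n\ge d$ consecutive values of the stationary process
$$\boldsymbol y_{k,t}=\mathbf A_k\boldsymbol y_{k,t-1}+\boldsymbol e_{k,t},\qquad \mathbf A_k=\mathbf A_0+\boldsymbol\Delta_k,\qquad t\in[n],$$
where all $\boldsymbol e_{k,t}$ are independent $N(\mathbf 0,\mathbf I_d)$. Let $0<\theta\le1/4$, $0\le\zeta\le 1/4$ and $s\in[d]$.

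**Assumption 1 (Shared component).** The matrix $\mathbf A_0$ has rank $r^*\in\{0,\dots,r\}$. Its nonzero singular values lie in $[\theta,1/4]$, and the ratio of any two is at most $\kappa$.

**Assumption 2 (Deviations).** For every $k$, $\|\boldsymbol\Delta_k\|_{\rm op}\le\zeta$ and $\operatorname{rank}(\boldsymbol\Delta_k)\le s$.

The rank condition holds, in particular, for deviations with at most $s$ nonzero entries.

A *protocol* has a public random seed and $Kb$ steps. At each step the server selects a client, using the seed and the past bits. That client publishes one bit, using the seed, the past bits, its data and its private randomness. Thus $b$ is the average number of bits per client, and messages from the server are free. The output $\widehat r$ is a function of the seed and the transcript $\Pi$.

**Definition 1 (Privacy).** Two trajectories are neighbors if they differ at a single time, or if their difference is $\mathbf A^{t-t_0}\boldsymbol v\,1\{t\ge t_0\}$ for some $t_0\in[n]$, $\|\mathbf A\|_{\rm op}\le1/2$ and $\|\boldsymbol v\|_2\le T$. A protocol is $(\varepsilon,\delta)$-private if, for every seed, replacing one client's trajectory by a neighbor gives transcript laws satisfying $P(\cdot)\le e^\varepsilon P'(\cdot)+\delta$.

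The second kind of neighbor is a changed innovation that propagates through the dynamics, as in Chen and Zhu (2026). We take $\varepsilon,\delta\in(0,1]$, or $(\varepsilon,\delta)=(\infty,1)$ when privacy is not required. Put
$$\beta=\min\{b,\ n\varepsilon^2,\ d\},\qquad L=\log(8T/\delta),\qquad \mathcal R(\theta)=\inf\sup\mathbb P(\widehat r\ne r^*).$$
The infimum is over protocols that obey both constraints, and the supremum is over Assumptions 1 and 2.

### 2.2 Averaging Local Spectral Moments

In both of our protocols, each client first retains the pairs $(\boldsymbol x,\boldsymbol y)=(\boldsymbol y_{k,u\ell-1},\boldsymbol y_{k,u\ell})$, $u\le n/\ell$. Here $\ell=\lceil C_0L\rceil$ for a large constant $C_0$. It adds independent $N(0,T^{-8})$ noise to every coordinate. The pairs carry information about $\boldsymbol\Gamma_k=\mathbb E\,\boldsymbol y_{k,t}\boldsymbol y_{k,t-1}^\top$.

Fix $j\ge1$ and put $J=j+r-1$. Form $2J$ disjoint groups of $m=\lfloor n/(2J\ell)\rfloor$ pairs, and let $\widehat{\boldsymbol\Gamma}_g$ be the average of $\boldsymbol y\boldsymbol x^\top$ in group $g$. For $j\le i\le J$, define
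$$f_i=\operatorname{tr}\big(\widehat{\boldsymbol\Gamma}_1^\top\widehat{\boldsymbol\Gamma}_2\cdots\widehat{\boldsymbol\Gamma}_{2i-1}^\top\widehat{\boldsymbol\Gamma}_{2i}\big).$$

To control sensitivity, let $S\subseteq[2i]$, and let $t$ select one pair from each group in $S$. Define $f_i^{S,t}$ by replacing each $\widehat{\boldsymbol\Gamma}_g$, $g\in S$, with $m^{-1}\boldsymbol y\boldsymbol x^\top$ for the selected pair. For a scale $\alpha>0$, put
$$V=(C_0L)^{2i}(\alpha+d/m)^i,\qquad \Lambda=2\cdot4^iV/\sqrt m .$$
A dataset of pairs is *regular* if $|f_i^{S,t}|\le Vm^{-|S|/2}$ for all $S,t$, including $S=\emptyset$. With $d_H$ the number of differing pairs, set
$$\widetilde f_{i,\alpha}(\mathcal D)=\inf_{\mathcal D'\text{ regular}}\{f_i(\mathcal D')+\Lambda\, d_H(\mathcal D,\mathcal D')\}.$$

**Algorithm 1 (Local moments).**

1. For each $j\le i\le J$ and each power of two $\alpha\in[\theta^2,1]$, every client adds Laplace noise of scale $V$ to $\widetilde f_{i,\alpha}$. It truncates the result to $[-TV,TV]$, rounds it to a multiple of $V/T$, and sends it.
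2. The server averages over clients to obtain $\widehat\mu_i(\alpha)$. It finds the largest scale $\widehat\alpha$ with $\widehat\mu_j(\widehat\alpha)\ge(\widehat\alpha/4)^j$. If there is none, it outputs $0$.
3. Otherwise, it minimizes $\max_{j\le i\le J}|\widehat\mu_i(\widehat\alpha)/\widehat\alpha^i-p_i(\boldsymbol a)|$ over $r'\in[r]$ and $\boldsymbol a\in[(32r\kappa^2)^{-1},1]^{r'}$, and outputs the minimizing $r'$.

### 2.3 Joint Power Iteration

Let $\overline{\boldsymbol\Gamma}=K^{-1}\sum_k\boldsymbol\Gamma_k$. The second protocol makes $O(L)$ queries for products $\overline{\boldsymbol\Gamma}\boldsymbol v$ or $\overline{\boldsymbol\Gamma}^\top\boldsymbol v$ with $\|\boldsymbol v\|_2\le1$. For each query, a client uses $m'\asymp n/L^2$ fresh pairs and $q=\lfloor c\beta/L^5\rfloor$ fresh public random sign vectors $\boldsymbol g\in\{\pm1\}^d$.

For each $\boldsymbol g$, the client clips the terms $\langle\boldsymbol g,\boldsymbol y\rangle\langle\boldsymbol x,\boldsymbol v\rangle$ at $\pm C_0L\sqrt d$, averages them, and adds $N(0,d/m')$ noise. It sends the result, truncated to $[-T^2,T^2]$ and rounded to a multiple of $T^{-5}$. The server estimates $\overline{\boldsymbol\Gamma}\boldsymbol v$ by averaging $\boldsymbol g$ times the reply. Exchanging $\boldsymbol x$ and $\boldsymbol y$ gives the transposed product.

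**Algorithm 2 (Joint power iteration).** Let $\mathbf M=\begin{pmatrix}\mathbf 0&\overline{\boldsymbol\Gamma}\\ \overline{\boldsymbol\Gamma}^\top&\mathbf 0\end{pmatrix}$.

1. Orthonormalize a standard Gaussian $2d\times2r$ matrix to obtain $\mathbf X$.
2. Repeat $\lceil C_0L\rceil$ times: estimate $\mathbf M\mathbf X$ by a matrix $\mathbf Z$ using $4r$ queries, then replace $\mathbf X$ by $2r$ orthonormal columns whose span contains that of $\mathbf Z$.
3. Output half the number of singular values of the last $\mathbf Z$ that exceed $\frac1{10}\max\{\theta,\|\mathbf Z\|_{\rm op}/(4\kappa)\}$.

## 3 Theoretical Analysis

Set $\mathsf{Bias}_0=\infty$, and for $j\ge1$ define
$$\mathsf{Bias}_j=\zeta s^{1/(2j)},\qquad \mathsf{Noise}_j=\sqrt{d/n}\;K^{-1/(4(j+r-1))}.$$
The two relevant signal levels are
$$\theta_{\rm loc}=\inf_{j\ge1}\max\{\mathsf{Bias}_j,\mathsf{Noise}_j\},\qquad \theta_{\rm pool}=\zeta+\frac d{\sqrt{T\beta}}.$$

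### 3.1 Lower Bound

**Theorem 1 (Interactive lower bound).** There is a constant $\kappa_0$, depending only on $r$, with the following property. Fix $j\ge1$ and $\kappa\ge\kappa_0$, and let $c>0$ be sufficiently small. Suppose that $d\ge1/c$, $K\le e^{cd}$ and, in the private case, $\delta\le\varepsilon^5/(Kb)^2$. Then $\mathcal R(\theta)\ge0.4$ whenever $\theta\le\zeta$ or
$$\theta\le c\min\Big\{\mathsf{Bias}_{j-1},\ \mathsf{Noise}_j,\ \frac d{\sqrt{T\beta}}\Big\}.\tag{1}$$
For $j=1$, the conclusion under (1) holds even if all $\boldsymbol\Delta_k$ are known to vanish.

A vote takes $O(1)$ bits. Hence, for $K\lesssim d$, every way of casting and aggregating votes needs $\theta\gtrsim\sqrt{d/n}\,K^{-1/(4r)}$. The reason is that matrices of ranks $r-1$ and $r$ can share their first $r-1$ spectral moments.

The proof uses privacy only for changes in $\lfloor d/2\rfloor$ fixed coordinates that do not feed back into the process. Theorem 1 therefore also holds for protocols satisfying the selective privacy definition of Chen and Zhu (2026) throughout the model, provided at least half of the coordinates are sensitive.

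### 3.2 Upper Bounds

**Theorem 2 (Private rank selection).** Fix $r,j,\kappa$, and let $C$ be sufficiently large. Suppose that Assumptions 1 and 2 hold and $\min\{K,\beta\}\ge L^C$. Both algorithms are $(\varepsilon,\delta)$-private and use at most $b$ bits per client. Moreover, $\mathbb P(\widehat r\ne r^*)\le C/L$ in each of the following cases:

(i) for Algorithm 1, when $\theta\ge L^C\max\{\mathsf{Bias}_j,\mathsf{Noise}_j\}$;

(ii) for Algorithm 2, when $\theta\ge L^C\theta_{\rm pool}$ and $K\beta\ge dL^C$.

The two terms in (i) have separate sources. The deviations can contribute about $s\zeta^{2i}$ to the $i$th moment, so the moments from order $j$ onward are usable when $\theta\gg\mathsf{Bias}_j$. Determining $r$ singular values takes $r$ usable moments, and the last of these is measured accurately when $\theta\gg\mathsf{Noise}_j$.

### 3.3 The Rank Selection Threshold

**Theorem 3 (Threshold).** Fix $r$, $\kappa\ge\kappa_0$ and $\eta>0$, and let $d\to\infty$. Suppose that $n,K,b,1/\delta$ are bounded by a power of $d$, and that $K$ and $\beta$ grow faster than every power of $\log d$. In the private case, suppose also that $\delta\le\varepsilon^5/(Kb)^2$. With $\theta^*=\min\{\theta_{\rm loc},\theta_{\rm pool}\}$,
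$$\theta\ge d^{\eta}\theta^*\ \Longrightarrow\ \mathcal R(\theta)\to0,\qquad \theta\le d^{-\eta}\theta^*\ \Longrightarrow\ \liminf\mathcal R(\theta)\ge0.4 .$$

First suppose that $\zeta\sqrt s\le\mathsf{Noise}_1$. Then $\theta_{\rm loc}=\sqrt{d/n}\,K^{-1/(4r)}$, and the theorem also holds when the deviations are restricted to $s$ nonzero entries. Raising the budget $\beta$ as far as $d/K^{1-1/(2r)}$ leaves the threshold unchanged.

For larger $\zeta$ the staircase appears. As an example, take $r=2$, $s=K=d$, $\beta=d^{o(1)}$ and $\zeta=d^{-z}\sqrt{d/n}$. Its first three flat steps are as follows.

| Range of $z$ | $\theta^*/\sqrt{d/n}$ |
|---|---|
| $z\ge5/8$ | $K^{-1/8}$ |
| $1/3\le z\le7/12$ | $K^{-1/12}$ |
| $11/48\le z\le5/16$ | $K^{-1/16}$ |

Infinitely many further steps accumulate at $z=0$. The level $\sqrt{d/n}+\zeta$ required by Chen and Zhu (2026) corresponds to the limit $j\to\infty$.

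## 4 Conclusion and Discussion

Under the conditions of Theorem 3, it is optimal up to $d^{o(1)}$ either to average a few local spectral moments or to compute the shared singular vectors jointly. No intermediate strategy gains a power of $d$. In the first regime, both the rank and the identifiability radius $\zeta$ enter the exponent of $K$.

The lower bound applies to any larger model, including longer lags and sub-Gaussian innovations. The upper bounds are proved only for the model of Section 2.1, with $\theta$ and $\kappa$ known. We do not claim that the Lipschitz extension in Algorithm 1 is efficiently computable, although without privacy it can be replaced by $f_i$ itself. We also leave open the threshold for entrywise sparse deviations with $\zeta\sqrt s>\mathsf{Noise}_1$, where thresholding may remove part of the bias.

# Appendix

## S.1 Notation and Preliminaries

We use standard bounds on the singular values of Gaussian matrices (Vershynin, 2018), and the Laplace mechanism, Gaussian mechanism and composition rules (Dwork and Roth, 2014). We also use three classical facts.

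**(F1)** A polynomial $f$ of degree $u$ in Gaussian variables satisfies $\|f\|_p\le(p-1)^{u/2}\|f\|_2$ for $p\ge2$ (Janson, 1997).

**(F2)** If $f$ is convex and $Q$ is Gaussian, then $t\mapsto\Phi^{-1}(Q\{f\le t\})$ is concave, where $\Phi$ is the standard normal distribution function (Ehrhard, 1983).

**(F3)** Let $P$ have density proportional to $e^{-U}$ on a convex set, with $\nabla^2U\succeq a\mathbf I$ and $a>0$. Then $\operatorname{Var}_Pf\le a^{-1}\mathbb E_P\|\nabla f\|_2^2$ and $W_2^2(P',P)\le2a^{-1}\mathrm{KL}(P'\|P)$ for all $P'$. Here $W_2$ is the quadratic Wasserstein distance. These are the Brascamp–Lieb and Talagrand inequalities; see Bobkov and Ledoux (2000).

Put $d_0=\lfloor d/2\rfloor$. Let $\gamma$ be $N(\mathbf 0,\mathbf I_{d_0})$ conditioned on the ball of radius $2\sqrt{d_0}$. For nonnegative weights $\boldsymbol a$, define
$$\boldsymbol\Theta(\boldsymbol a)=d_0^{-1/2}\sum_l\sqrt{a_l}\,\boldsymbol u_l\boldsymbol v_l^\top,\qquad \boldsymbol u_l,\boldsymbol v_l\overset{\rm iid}\sim\gamma .$$
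Let $\mathbf W$ be an independent standard Gaussian $d_0\times d_0$ matrix, with law $Q$. Let $P_{\boldsymbol a}$ be the law of $\boldsymbol\Theta(\boldsymbol a)+\mathbf W$.

## S.2 Primary Lemmas

Lemmas 1–3 serve the lower bound, and Lemmas 4–6 serve the upper bounds.

**Lemma 1 (Matching power sums).** Fix $N\ge J\ge1$. Suppose that $\boldsymbol a,\boldsymbol a'\in[0,1]^N$ satisfy $p_i(\boldsymbol a)=p_i(\boldsymbol a')$ for $1\le i<J$. Then, for $0<\lambda\le c_N$,
$$H(P_{\lambda\boldsymbol a},P_{\lambda\boldsymbol a'})\le C_N\lambda^J\max_{i\le N}|p_i(\boldsymbol a)-p_i(\boldsymbol a')| .$$

For the next lemma, fix $\boldsymbol a\in[0,1]^r$. Write $\omega=(\boldsymbol u_l,\boldsymbol v_l)_{l\le r}$ and $\pi=\gamma^{\otimes2r}$, and let $\boldsymbol\Theta_\omega$ be the corresponding value of $\boldsymbol\Theta(\lambda\boldsymbol a)$.

**Lemma 2 (Decoupling).** Consider a protocol with a fixed seed in which client $k$ holds $\mathbf Y_k=\boldsymbol\Theta_{\omega_k}+\mathbf W_k$, with independent $\mathbf W_k\sim Q$. Let $\mathbb P^{\omega}$ be the transcript law when every $\omega_k$ equals $\omega$. Let $\mathbb P^{\rm ind}$ be its law when the $\omega_k$ are independent draws from $\pi$. For $\lambda\le c$,
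$$\int\mathrm{KL}(\mathbb P^{\rm ind}\|\mathbb P^\omega)\,d\pi(\omega)\le\frac{C\lambda}d\sum_kI(\mathbf Y_k;\Pi\mid\omega_k)+CKe^{-cd},$$
where the information is computed in the independent experiment.

**Lemma 3 (Information under privacy).** Let $\Pi$ take at most $2^B$ values, where $B\ge1$. Suppose that its conditional laws given a variable $Z$ satisfy $P_z\le e^\varepsilon P_{z'}+\delta$ on all events, for all $z,z'$. If $\varepsilon\le1$ and $\delta\le\varepsilon^5/B^2$, then $I(Z;\Pi)\le C\varepsilon^2$.

**Lemma 4 (Thinning).** The joint law of all perturbed pairs is within $O(1/T)$ in total variation of independent, unperturbed stationary pairs. A protocol that is $(\varepsilon/2,\delta/10)$-private for a change of one perturbed pair satisfies Definition 1.

**Lemma 5 (Cycle statistics).** The function $\widetilde f_{i,\alpha}$ is $\Lambda$-Lipschitz for $d_H$ and equals $f_i$ on regular datasets. For independent stationary pairs of client $k$, we have $\mathbb Ef_i=\mu_i(\boldsymbol\Gamma_k)$ and
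$$\mathbb E(f_i^{S,t})^2\le m^{-|S|}\big\{\mu_i(\boldsymbol\Gamma_k)^2+C(\|\boldsymbol\Gamma_k\|_{\rm op}^2+d/m)^{2i}\big\}.$$

**Lemma 6 (After Steinig, 1971).** The power sums $p_j,\dots,p_{j+r-1}$ determine a vector in $[0,\infty)^r$ up to permutation.

## S.3 Proofs of Main Results

### Proof of Theorem 1

If $\theta\le\zeta$, a single entry of size $\theta$ can be assigned either to $\mathbf A_0$ or to every $\boldsymbol\Delta_k$. The data have the same law in both cases, so $\mathcal R(\theta)\ge1/2$.

Now assume (1), put $J=j+r-1$, and condition on the seed. We take $d$ even. For odd $d$, append an independent white noise coordinate.

**Part I (Embedding).** Suppose that client $k$ holds $\mathbf Y_k=\boldsymbol\Theta+\mathbf W_k$ and an independent matrix $\boldsymbol\Xi_k$. It draws standard Gaussian vectors $\boldsymbol x_0,\dots,\boldsymbol x_n\in\mathbb R^{d_0}$, conditioned on $\mathbf X=(\boldsymbol x_0,\dots,\boldsymbol x_{n-1})$ having operator norm at most $3\sqrt n$. With a fresh standard Gaussian matrix $\mathbf W'$, it forms
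$$(\boldsymbol z_1,\dots,\boldsymbol z_n)=\frac{(\mathbf Y_k+\boldsymbol\Xi_k)\mathbf X}{3\sqrt n}+\mathbf W'\Big(\mathbf I_n-\frac{\mathbf X^\top\mathbf X}{9n}\Big)^{1/2}.$$
Given $\boldsymbol\Theta$, $\boldsymbol\Xi_k$ and the $\boldsymbol x_t$, the $\boldsymbol z_t$ are independent Gaussians with identity covariance and means $(\boldsymbol\Theta+\boldsymbol\Xi_k)\boldsymbol x_{t-1}/(3\sqrt n)$.

The conditioning removes probability at most $e^{-n/2}$. Up to this error in total variation, the series $(\boldsymbol x_t,\boldsymbol z_t)_{t\in[n]}$ follows our model with
$$\mathbf A_0=\frac1{3\sqrt n}\begin{pmatrix}\mathbf 0&\mathbf 0\\ \boldsymbol\Theta&\mathbf 0\end{pmatrix},\qquad \boldsymbol\Delta_k=\frac1{3\sqrt n}\begin{pmatrix}\mathbf 0&\mathbf 0\\ \boldsymbol\Xi_k&\mathbf 0\end{pmatrix}.$$

**Part II (A path from rank $r-1$ to rank $r$).** Set $a_1(\tau)=\tau$. Start $a_2,\dots,a_r$ at fixed distinct points of $(1/2,1)$, and solve
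$$\frac{da_l}{d\tau}=-\Big(\frac\tau{a_l}\Big)^{j-1}\prod_{h\ge2,\ h\ne l}\frac{\tau-a_h}{a_l-a_h},\qquad l=2,\dots,r.$$
While $\tau\le1/2$ and these points remain separated in $[1/2,1]$, their speeds are bounded independently of $j$. The solution therefore retains these properties up to a time $\tau_*\in(0,1/2]$ depending only on $r$.

The products above are the Lagrange basis polynomials at $a_2,\dots,a_r$, evaluated at $\tau$. Interpolation is exact in degrees up to $r-2$. Hence
$$\frac{d}{d\tau}p_i(\boldsymbol a(\tau))=i\tau^{j-1}(\tau^{i-j}-\tau^{i-j})=0,\qquad j\le i\le J-1.\tag{2}$$

Put $\lambda=36n\theta^2/(\tau_*d_0)$ and $\kappa_0=4/\sqrt{\tau_*}$. By (1), the quantities $\lambda$, $K\lambda^{2J}$ and $\lambda K\beta/d$ are as small as we wish.

Hypothesis 0 draws the shared matrix as $\boldsymbol\Theta(\lambda\boldsymbol a(0))$, and hypothesis 1 draws it as $\boldsymbol\Theta(\lambda\boldsymbol a(\tau_*))$. With probability $1-Ce^{-cd}$, the two factor matrices have all singular values in $[\sqrt{d_0/2},\sqrt{2d_0}]$. Then $\mathbf A_0$ has rank $r-1$ or $r$, respectively, with nonzero singular values in $[\theta,\kappa_0\theta]$. Since $n\ge d$, condition (1) gives $\kappa_0\theta\le1/4$. Thus Assumption 1 holds.

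**Part III (Hiding the low moments).** We choose the laws of the independent matrices $\boldsymbol\Xi_k$ so that the marginal laws $P^{(0)},P^{(1)}$ of $\mathbf Y_k+\boldsymbol\Xi_k$ under the two hypotheses satisfy
$$H(P^{(0)},P^{(1)})\le C\lambda^J.\tag{3}$$
For $j=1$, take $\boldsymbol\Xi_k=\mathbf 0$ and apply (2) and Lemma 1.

For $j\ge2$, let $M=\lfloor s/(J-1)\rfloor$ and let $C_1$ be a large constant. If $M<C_1$, then $s$ is bounded and (1) implies $\theta\le\zeta$, a case already settled. Otherwise, put $\rho=(C_1/M)^{1/(j-1)}\le1$ and $\tau_l=l\tau_*/M$.

Fix $\boldsymbol w\in(0,1)^{J-1}$ with distinct entries. For each $l\in[M]$, choose $\boldsymbol w^l\in(0,1)^{J-1}$ such that
$$p_i(\boldsymbol w^l)=p_i(\boldsymbol w)-\rho^{-i}\{p_i(\boldsymbol a(\tau_l))-p_i(\boldsymbol a(\tau_{l-1}))\},\qquad i\le J-1 .$$
The correction vanishes for $i\ge j$ by (2). For $i<j$, its size is at most $C\rho^{-(j-1)}/M=C/C_1$. The power sum map has a nonsingular Jacobian at $\boldsymbol w$, so the inverse function theorem supplies $\boldsymbol w^l$ when $C_1$ is large.

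The vectors $(\boldsymbol a(\tau_{l-1}),\rho\boldsymbol w)$ and $(\boldsymbol a(\tau_l),\rho\boldsymbol w^l)$ have length $N=r+J-1$ and share their first $J-1$ power sums. For $J\le i\le N$, their $i$th power sums differ by at most $C/M+C\rho^{j-1}\le C'/M$. After scaling the weights by $\lambda$, Lemma 1 bounds the Hellinger distance of their laws by $C\lambda^J/M$.

For $0\le l\le M$, consider the weight vector
$$\lambda\big(\boldsymbol a(\tau_l),\ \rho\boldsymbol w^1,\dots,\rho\boldsymbol w^l,\ \underbrace{\rho\boldsymbol w,\dots,\rho\boldsymbol w}_{M-l}\big).$$
The laws for $l-1$ and $l$ arise from the two laws just compared by adding the same independent random matrix. This cannot increase their distance. By the triangle inequality, the laws for $l=0$ and $l=M$ are within $C\lambda^J$. Thus (3) holds if we draw $\boldsymbol\Xi_k$ as $\boldsymbol\Theta(\lambda\rho(\boldsymbol w,\dots,\boldsymbol w))$ under hypothesis 0, and as $\boldsymbol\Theta(\lambda\rho(\boldsymbol w^1,\dots,\boldsymbol w^M))$ under hypothesis 1.

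Each $\boldsymbol\Xi_k$ has rank at most $M(J-1)\le s\le d$. With probability $1-Ce^{-cd}$, its two factor matrices have operator norm at most $C\sqrt d$. In that case,
$$\|\boldsymbol\Delta_k\|_{\rm op}\le C\sqrt{\lambda\rho d/n}\le C\theta s^{-1/(2(j-1))}\le\zeta,$$
where the last step uses (1). Assumption 2 therefore holds with probability $1-CKe^{-cd}$.

**Part IV (Interaction).** Suppose that $\beta<d$. Under either hypothesis, treat $\boldsymbol\Xi_k$ and the simulation in Part I as the client's private randomness, and consider the independent experiment of Lemma 2. The Markov property and independence across clients give
$$\sum_kI(\mathbf Y_k;\Pi\mid\omega_k)\le\sum_kI(\mathbf Y_k;\Pi)\le I(\mathbf Y_1,\dots,\mathbf Y_K;\Pi)\le Kb .$$

In the private case, let $S_k=(\omega_k,\boldsymbol\Xi_k,\boldsymbol x_0,\dots,\boldsymbol x_n)$. The variables adjoined to $\omega_k$ are independent of $(\omega_k,\mathbf Y_k)$. Given $S_k$, the transcript depends on $\mathbf Y_k$ only through the $\boldsymbol z_t$. Therefore
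$$I(\mathbf Y_k;\Pi\mid\omega_k)\le I(\mathbf Y_k;\Pi\mid S_k)\le\sum_{t=1}^nI(\boldsymbol z_t;\Pi\mid S_k,\boldsymbol z_1,\dots,\boldsymbol z_{t-1}).$$
Changing $\boldsymbol z_t$ produces a neighboring trajectory. Under the conditioning, the later responses and the other clients' data are independent of $\boldsymbol z_t$, so averaging over them preserves the privacy inequality. Lemma 3 with $B=Kb$ bounds each summand by $C\varepsilon^2$.

The bound in Lemma 2 is thus at most $C\lambda K\beta/d+CKe^{-cd}$. By convexity and Pinsker's inequality, the transcript law under each hypothesis is within $0.02$ in total variation of its independent version.

In the independent versions, the protocol is the same randomized function of a sample from $(P^{(0)})^{\otimes K}$ or $(P^{(1)})^{\otimes K}$. By (3), these two laws are within $C\sqrt K\lambda^J\le0.02$. The exceptional events of Parts I–III have total probability at most $CKe^{-cd}$, which is below $0.02$ when the constant in the theorem is small. Hence $\mathcal R(\theta)\ge(1-0.06)/2-0.02>0.4$.

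Finally, suppose that $\beta=d$, so that $K\lambda$ is small. Take $\boldsymbol\Xi_k=\mathbf 0$, and compare $\boldsymbol\Theta=\mathbf 0$ with the rank-one prior $\boldsymbol\Theta(\lambda)$. The sufficient statistic $K^{-1/2}\sum_k\mathbf Y_k$ has law $P_0$ or $P_{K\lambda}$. Lemma 1 with $N=J=1$ bounds their distance by $CK\lambda$, and the same conclusion follows. ∎

### Proof of Theorem 2

By Lemma 4, it suffices to prove privacy for a change of one pair, and accuracy for independent stationary pairs. For accuracy we may assume that $L$ exceeds a large constant.

For $k=0,\dots,K$, let $\boldsymbol\Sigma_k=\sum_{h\ge0}\mathbf A_k^h(\mathbf A_k^h)^\top$. Then $\boldsymbol\Gamma_k=\mathbf A_k\boldsymbol\Sigma_k$, and we define $\boldsymbol\Gamma_0$ by the same formula. Since $\|\mathbf A_k\|_{\rm op}\le1/2$,
$$\mathbf I\preceq\boldsymbol\Sigma_k\preceq2\mathbf I,\qquad \|\boldsymbol\Gamma_k-\boldsymbol\Gamma_0\|_{\rm op}\le C\zeta,\qquad\operatorname{rank}(\boldsymbol\Gamma_k)\le r^*+s.\tag{4}$$
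Each singular value of $\boldsymbol\Gamma_0$ lies between the corresponding singular value of $\mathbf A_0$ and twice that value.

**Part I (Algorithm 1).** Each client sends $O(L)$ numbers of $O(L)$ bits. Each number has privacy loss at most $\Lambda/V=O(m^{-1/2})$. The total loss is $O(L/\sqrt m)\le\varepsilon/2$, because $n\varepsilon^2\ge L^C$.

Put $\alpha_0=\|\boldsymbol\Gamma_0\|_{\rm op}^2$, and call a scale in the grid *valid* if $\alpha\ge\alpha_0$. Fix a small constant $\eta_0\le4^{-j}/2$. For a valid scale and $j\le i\le J$, Weyl's inequality and (4) give
$$|\mu_i(\boldsymbol\Gamma_k)-\mu_i(\boldsymbol\Gamma_0)|\le C\zeta\alpha^{i-1/2}+s(C\zeta)^{2i}\le\eta_0\alpha^i/2,$$
because $\sqrt\alpha\ge\theta\ge L^C\zeta s^{1/(2j)}$.

In particular, Lemma 5 gives $\|f_i^{S,t}\|_2\le Cm^{-|S|/2}(\alpha+d/m)^i$. There are $(m+1)^{2i}$ such statistics, and each is a Gaussian polynomial of degree at most $4i$. Apply (F1) with $p$ a large multiple of $L$, followed by Markov's inequality and a union bound. With probability $1-O(1/T)$, all datasets are regular at all valid scales and no message at these scales is truncated.

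The average over clients of $f_i$ plus Laplace noise has variance at most $CV^2/K$. By Chebyshev's inequality, all these averages are within $LV/\sqrt K$ of their means with probability $1-C/L$. Rounding adds at most $V/T$. Furthermore,
$$\frac{LV}{\sqrt K\alpha^i}\le\frac{L(C_0L)^{2J}}{\sqrt K}\Big(1+\frac{CLd}{n\theta^2}\Big)^J\le\frac{\eta_0}4,$$
since $K\ge L^C$ and $\theta\ge L^C\mathsf{Noise}_j$. Thus, at every valid scale,
$$|\widehat\mu_i(\alpha)-\mu_i(\boldsymbol\Gamma_0)|\le\eta_0\alpha^i,\qquad j\le i\le J.\tag{5}$$

If $r^*=0$, every scale is valid and none passes the test in step 2. If $r^*\ge1$, the scale in $[\alpha_0,2\alpha_0)$ passes, so $\widehat\alpha$ is valid. Then (5) gives $r\alpha_0^j\ge(\widehat\alpha/4)^j/2$, and hence $\alpha_0\ge\widehat\alpha/(8r)$. The nonzero squared singular values of $\boldsymbol\Gamma_0$, divided by $\widehat\alpha$, consequently lie in $[(32r\kappa^2)^{-1},1]$.

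By Lemma 6, the compact sets of moment vectors allowed in step 3 are disjoint for different $r'$. They are therefore separated by a constant. When $\eta_0$ is less than half of this constant, (5) forces $\widehat r=r^*$.

**Part II (Algorithm 2).** Each client sends $O(qL^2)\le b$ bits. A pair enters only one query, whose Euclidean sensitivity is at most $CL\sqrt{qd}/m'$. The ratio of this sensitivity to the noise standard deviation is $CL\sqrt{q/m'}$. This is at most a small multiple of $\varepsilon/\sqrt L$, which gives the required privacy.

Let $\sigma$ be the smallest nonzero singular value of $\mathbf A_0$, with $\sigma=\theta$ if $r^*=0$. Clipping and truncation are inactive with probability $1-O(1/T)$. Without these operations and rounding, each query is conditionally unbiased.

For a fixed vector $\boldsymbol w$, we have $\operatorname{Cov}(\boldsymbol g\boldsymbol g^\top\boldsymbol w)\preceq2\|\boldsymbol w\|_2^2\mathbf I$. The local average of $\boldsymbol y\langle\boldsymbol x,\boldsymbol v\rangle$ has mean of norm at most $C\sigma$ and covariance at most $(C/m')\mathbf I$. As $q\le d$, the conditional covariance of the server's estimate is at most
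$$\frac{C(\sigma^2+d/m')}{Kq}\,\mathbf I\preceq\frac{\sigma^2}{dL^{10}}\,\mathbf I,$$
by the hypotheses in (ii).

By (4), $\mathbf M$ has $2r^*$ eigenvalues with moduli in $[\sigma/2,3\kappa\sigma]$, and its other eigenvalues have moduli at most $\sigma/L$. Let $\mathbf U$ collect the leading eigenvectors, and write $\mathbf Z=\mathbf M\mathbf X+\mathbf G$. Markov's inequality shows that, with probability $1-C/L$, every round satisfies
$$\|\mathbf G\|_{\rm op}\le\sigma/L^3,\qquad\|\mathbf U^\top\mathbf G\|_{\rm op}\le\sigma/(L^3\sqrt d).$$
These bounds absorb the rounding error. If $r^*=0$, they give $\|\mathbf Z\|_{\rm op}\le2\theta/L$, and the output is $0$.

Suppose that $r^*\ge1$. Say that $\mathbf X$ has slope at most $t$ if some $\boldsymbol\Omega$ satisfies $\mathbf U^\top\mathbf X\boldsymbol\Omega=\mathbf I$ and $\|(\mathbf I-\mathbf U\mathbf U^\top)\mathbf X\boldsymbol\Omega\|_{\rm op}\le t$. This implies $\|\boldsymbol\Omega\|_{\rm op}\le1+t$. A Gaussian $2r^*\times2r^*$ matrix has least singular value at least $1/L$ with probability $1-C/L$. Hence the initial slope is at most $L^2\sqrt d$ with probability $1-C/L$.

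For $t\le L^2\sqrt d$,
$$\sigma_{\min}(\mathbf U^\top\mathbf Z\boldsymbol\Omega)\ge\frac\sigma2-\frac{\sigma(1+t)}{L^3\sqrt d}\ge\frac\sigma4,\qquad\|(\mathbf I-\mathbf U\mathbf U^\top)\mathbf Z\boldsymbol\Omega\|_{\rm op}\le\frac{2\sigma(1+t)}L .$$
The next slope is thus at most $8(1+t)/L$, and the slope is at most $1$ before the last round. The last $\mathbf Z$ has $2r^*$ singular values in $[\sigma/8,4\kappa\sigma]$, and its other singular values are at most $2\sigma/L$. The cutoff in step 3 lies in $[\sigma/(320\kappa),\sigma/10]$, so $\widehat r=r^*$. ∎

### Proof of Theorem 3

Here $L=O(\log d)$. Fix an integer $j_0\ge1/\eta$, so that $\mathsf{Bias}_{j_0}\le d^{\eta/2}\zeta$. Since $\mathsf{Noise}_j$ increases with $j$, restricting the infimum in $\theta_{\rm loc}$ to $j\le j_0$ costs at most a factor $d^{\eta/2}$. Theorem 2(i) therefore covers $\theta\ge d^\eta\theta_{\rm loc}$.

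Theorem 2(ii) covers $\theta\ge d^\eta\theta_{\rm pool}$ when $K\beta\ge dL^C$. Otherwise $\theta_{\rm pool}\ge\zeta+L^{-C/2}\sqrt{d/n}$, and Theorem 2(i) applies with $j=j_0$.

Conversely, suppose that $\theta\le d^{-\eta}\theta^*$. By Theorem 1, we may assume that $\theta>\zeta$. Then $\theta\le2d^{-\eta}\,d/\sqrt{T\beta}$ for large $d$. Let $j$ be the first index with $\mathsf{Bias}_j<d^\eta\theta$, and note that $j\le j_0$. By this choice, $\mathsf{Bias}_{j-1}\ge d^\eta\theta$. Also, $\theta_{\rm loc}\ge d^\eta\theta$ forces $\mathsf{Noise}_j\ge d^\eta\theta$. Condition (1) follows for large $d$.

If $\zeta\sqrt s\le\mathsf{Noise}_1$, then $\theta_{\rm loc}=\mathsf{Noise}_1$ and we may use $j=1$ directly. The deviations in the lower bound then have at most one nonzero entry. This proves the assertion about sparse deviations in Section 3.3. ∎

## S.4 Proofs of Primary Lemmas

### Proof of Lemma 1

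Let $F=dP_{\lambda\boldsymbol a}/dQ$ and $F'=dP_{\lambda\boldsymbol a'}/dQ$. The odd Hermite components of $F$ vanish by symmetry. Under the usual isometry with symmetric tensors, its component of degree $2l$ is $\lambda^l\mathbf M_l(\boldsymbol a)$, where
$$\mathbf M_l(\boldsymbol a)=\mathbb E\,\boldsymbol\Theta(\boldsymbol a)^{\otimes2l}/\sqrt{(2l)!}.$$
The rank-one matrices $\boldsymbol u\boldsymbol v^\top$ are independent, symmetric in law and identically distributed. Thus $\mathbf M_l$ is a symmetric homogeneous polynomial of degree $l$ in $\boldsymbol a$. It can be written as $\boldsymbol\Psi_l(p_1,\dots,p_N)$ for a polynomial $\boldsymbol\Psi_l$, and $\mathbf M_l(\boldsymbol a)=\mathbf M_l(\boldsymbol a')$ for $l<J$.

Truncation makes the radius stochastically smaller. Hence $\mathbb E\langle\boldsymbol u,\boldsymbol u'\rangle^{2l}\le(4d_0)^l(2l-1)!!$ for independent $\boldsymbol u,\boldsymbol u'\sim\gamma$. Now allow complex weights of modulus at most $R$, and let $\boldsymbol\Theta'$ be an independent copy of $\boldsymbol\Theta=\boldsymbol\Theta(\boldsymbol a)$. Minkowski's inequality gives
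$$\|\mathbf M_l(\boldsymbol a)\|^2\le\frac{\mathbb E|\langle\boldsymbol\Theta,\boldsymbol\Theta'\rangle|^{2l}}{(2l)!}\le(4N^2R)^{2l}\frac{((2l-1)!!)^2}{(2l)!}\le(4N^2R)^{2l}.$$

By Newton's identities, every point of the polydisc $\{\max_i|p_i|\le N+1\}$ is the power sum vector of complex weights bounded in terms of $N$. Therefore $\|\boldsymbol\Psi_l\|\le C_N^l$ on this polydisc. Cauchy's estimate yields
$$\|\mathbf M_l(\boldsymbol a)-\mathbf M_l(\boldsymbol a')\|\le NC_N^lD,\qquad D=\max_{i\le N}|p_i(\boldsymbol a)-p_i(\boldsymbol a')|.$$
Summing over $l$ and using (F1), we obtain, for small $\lambda$,
$$\|F-F'\|_{L^4(Q)}\le C_N\lambda^JD,\qquad\|F-1\|_{L^2(Q)}\le C_N\lambda .$$

In particular, $Q\{F\le1/2\}\le1/4$ and $Q\{F\le2\}\ge1/2$. The function $\log F$ is convex, being a log-Laplace transform. By (F2), $Q\{\log F\le-t\}\le\Phi(-ct)$ for $t\ge\log2$. It follows that $\|1/F\|_{L^2(Q)}\le C$, and so
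$$H^2\le\mathbb E_Q\frac{(F-F')^2}F\le\|F-F'\|_4^2\,\|1/F\|_2\le C_N\lambda^{2J}D^2.\qquad∎$$

### Proof of Lemma 2

**Step 1 (The posterior varies slowly).** Given one observation $\mathbf Y$, the posterior $\pi_{\mathbf Y}$ of $\omega$ is supported on a product of balls. Its negative log density is, up to a constant,
$$U(\omega)=\tfrac12\|\omega\|_2^2+\tfrac12\|\mathbf Y-\boldsymbol\Theta_\omega\|_{\rm F}^2 .$$
For small $\lambda$, we have $\|\boldsymbol\Theta_\omega\|_{\rm F}\le4r\sqrt{\lambda d_0}\le\sqrt{d_0}$ throughout the support.

Let $\mathcal C=\{\mathbf Y:\|\mathbf Y\|_{\rm op}\le4\sqrt{d_0}\}$. For $\mathbf Y\in\mathcal C$, the second derivative of $U$ in a direction $\dot\omega=(\dot{\boldsymbol u}_l,\dot{\boldsymbol v}_l)$ is at least
$$\|\dot\omega\|_2^2-2\|\mathbf Y-\boldsymbol\Theta_\omega\|_{\rm op}\sqrt{\lambda/d_0}\sum_l\|\dot{\boldsymbol u}_l\|_2\|\dot{\boldsymbol v}_l\|_2\ge(1-5\sqrt\lambda)\|\dot\omega\|_2^2\ge\tfrac12\|\dot\omega\|_2^2 .$$
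The posterior is invariant under $\omega\mapsto-\omega$, so (F3) gives $\mathbb E\,\omega\omega^\top\preceq2\mathbf I$. A second application of (F3) gives, for every matrix $\mathbf B$,
$$\operatorname{Var}_{\pi_{\mathbf Y}}\langle\mathbf B,\boldsymbol\Theta_\omega\rangle\le\frac{2\lambda}{d_0}\sum_l\mathbb E\big(\|\mathbf B\boldsymbol v_l\|_2^2+\|\mathbf B^\top\boldsymbol u_l\|_2^2\big)\le\frac{8r\lambda}{d_0}\|\mathbf B\|_{\rm F}^2 .$$
For arbitrary $\mathbf Y$, this variance is at most $d_0\|\mathbf B\|_{\rm F}^2$.

The posteriors form an exponential family with natural parameter $\mathbf Y$ and sufficient statistic $\boldsymbol\Theta_\omega$. Apply Taylor's formula to its log-partition function. Since $\mathcal C$ is convex,
$$\mathrm{KL}(\pi_{\mathbf Y}\|\pi_{\mathbf Y'})\le\Big(\frac{C\lambda}d+d\,1\{\mathbf Y\notin\mathcal C\text{ or }\mathbf Y'\notin\mathcal C\}\Big)\|\mathbf Y-\mathbf Y'\|_{\rm F}^2.\tag{6}$$

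**Step 2 (Transport).** Work in the independent experiment. Let $\nu$ be the law of $\mathbf Y_k$, and let $\nu_k^\Pi$ be its conditional law given the transcript. The pair $(\omega_k,\mathbf W_k)$ satisfies (F3) with $a=1$. For small $\lambda$, the map from this pair to $\mathbf Y_k$ is $2$-Lipschitz on its support. Therefore $W_2^2(\nu_k^\Pi,\nu)\le8\,\mathrm{KL}(\nu_k^\Pi\|\nu)$.

For each transcript, couple $\mathbf Y\sim\nu_k^\Pi$ and $\mathbf Y'\sim\nu$ optimally. Averaging over transcripts gives
$$\mathbb E\|\mathbf Y-\mathbf Y'\|_{\rm F}^2\le8I(\mathbf Y_k;\Pi).$$
Unconditionally, both matrices have law $\nu$, and $\nu(\mathcal C^c)\le e^{-d_0/2}$. By Cauchy–Schwarz, the indicator term in (6) has expectation at most $Ce^{-cd}$.

Since $\omega_k\to\mathbf Y_k\to\Pi$ is a Markov chain, the law of $\omega_k$ given $\Pi$ is $\pi_k^\Pi=\int\pi_{\mathbf Y}\,d\nu_k^\Pi$. Also, $\pi=\int\pi_{\mathbf Y'}\,d\nu$. Joint convexity of relative entropy and (6), used in both directions, give
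$$\max\big\{I(\omega_k;\Pi),\ \mathbb E\,\mathrm{KL}(\pi\|\pi_k^\Pi)\big\}\le\frac{C\lambda}dI(\mathbf Y_k;\Pi)+Ce^{-cd}.\tag{7}$$
Now $I(\mathbf Y_k;\Pi)=I(\omega_k;\Pi)+I(\mathbf Y_k;\Pi\mid\omega_k)$, and all three terms are finite. For small $\lambda$, the term $I(\omega_k;\Pi)$ can be absorbed. Thus (7) holds with $I(\mathbf Y_k;\Pi\mid\omega_k)$ on the right, after enlarging $C$.

**Step 3 (Adding over clients).** For a fixed transcript, the event that a client would send its prescribed bits depends only on that client's data and randomness. The transcript probability therefore factorizes as $\prod_kq_k(\Pi,\omega_k)$. Bayes' rule gives
$$\frac{\mathbb P^\omega(\Pi)}{\mathbb P^{\rm ind}(\Pi)}=\prod_k\frac{q_k(\Pi,\omega)}{\int q_k(\Pi,\cdot)\,d\pi}=\prod_k\frac{d\pi_k^\Pi}{d\pi}(\omega).$$
Take negative logarithms and integrate against $\mathbb P^{\rm ind}\otimes\pi$. The left side of the lemma equals $\sum_k\mathbb E\,\mathrm{KL}(\pi\|\pi_k^\Pi)$, which Step 2 bounds as claimed. ∎

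### Proof of Lemma 3

Let $\overline P$ be the marginal law of $\Pi$, and put $h=\log(P_z/\overline P)$. The privacy inequality holds in both directions between $P_z$ and $\overline P$. Hence $P_z\{h>2\varepsilon\}\le e^{-\varepsilon}P_z\{h>2\varepsilon\}+\delta$, so this probability is at most $2\delta/\varepsilon$. Likewise, $\overline P\{h<-2\varepsilon\}\le2\delta/\varepsilon$.

Write $\mathrm{KL}(P_z\|\overline P)=\mathbb E_{\overline P}(he^h-e^h+1)$. The region $|h|\le2\varepsilon$ contributes at most $C\varepsilon^2$. The region $h<-2\varepsilon$ contributes at most $2\delta/\varepsilon$. On the remaining region, use $h\le\log(1/\overline P(\Pi))$ and average over $Z$. By Cauchy–Schwarz, its contribution is at most
$$\sqrt{2\delta/\varepsilon}\,\{\mathbb E\log^2\overline P(\Pi)\}^{1/2}\le CB\sqrt{\delta/\varepsilon}\le C\varepsilon^2 .$$
Here we used $\mathbb P\{\log(1/\overline P(\Pi))>t\}\le2^Be^{-t}$. ∎

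### Proof of Lemma 4

The covariance of one stationary pair has eigenvalues in $[c,C]$. The cross-covariance of retained pairs $u\ne u'$ has norm at most $C2^{-|u-u'|\ell}$. The joint covariance of the perturbed pairs thus differs from that of independent, unperturbed pairs by $O(T^{-8})$ in operator norm. The total dimension is at most $2T^2$. The Gaussian relative entropy formula and Pinsker's inequality give the first claim.

For neighboring trajectories, all but at most two retained pairs change by a total Euclidean distance of at most $2T2^{-\ell}$. After the added noise, this change costs at most $T^52^{-\ell}\le\delta/10$ in total variation. Group privacy for the other two pairs gives the parameters $\varepsilon$ and $(1+e^{\varepsilon/2}+e^\varepsilon)\delta/10\le\delta$. ∎

### Proof of Lemma 5

Take two regular datasets at distance $h\le\sqrt m$, and replace their differing pairs by zero. By multilinearity, this changes each value of $f_i$ by at most
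$$\sum_{S\ne\emptyset}h^{|S|}Vm^{-|S|/2}\le4^iVh/\sqrt m .$$
The resulting datasets coincide, so the original values differ by at most $\Lambda h$. If $h>\sqrt m$, they differ by at most $2V\le\Lambda h$. Thus $f_i$ is $\Lambda$-Lipschitz on the regular set, which contains the zero dataset. Its infimal extension $\widetilde f_{i,\alpha}$ has the stated properties. It is semialgebraic and hence measurable.

Unbiasedness follows from independence of the groups. For a Gaussian pair, $\operatorname{Var}(\boldsymbol y^\top\mathbf B\boldsymbol x)\le C\|\mathbf B\|_{\rm F}^2$. Each vectorized $\widehat{\boldsymbol\Gamma}_g$ therefore has covariance at most $(C/m)\mathbf I$.

Expand every factor of $f_i$ into its mean and its centered part. The resulting terms are orthogonal. In a term with $h\ge1$ centered factors, the coefficient tensor is, up to a permutation of indices, the tensor product of the $h$ deterministic matrices lying between them around the trace. These matrices contain $2i-h$ copies of $\boldsymbol\Gamma_k$ or its transpose in total, and each has squared Frobenius norm at most $d$ times its squared operator norm. The second moment of the term is thus at most
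$$(Cd/m)^h\,\|\boldsymbol\Gamma_k\|_{\rm op}^{2(2i-h)} .$$
Summing proves the bound for $S=\emptyset$. For $g\in S$, the factor has mean $\boldsymbol\Gamma_k/m$ and covariance at most $(C/m^2)\mathbf I$. Each such factor reduces the bound on every term by a factor of at least $m$. ∎

### Proof of Lemma 6

For two such vectors, let $D(t)=\#\{l:a_l>t\}-\#\{l:a_l'>t\}$. This integer-valued function has compact support in $[0,\infty)$ and total variation at most $2r$. It therefore changes sign at most $r-1$ times. Choose a nonzero polynomial $g$ of degree at most $r-1$ with $gD\ge0$.

We have $p_i(\boldsymbol a)-p_i(\boldsymbol a')=i\int_0^\infty t^{i-1}D(t)\,dt$. Equality of the stated power sums thus gives $\int_0^\infty t^{j-1}g(t)D(t)\,dt=0$. Hence $D=0$ almost everywhere, and the vectors agree up to permutation. ∎
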